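\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The query complexity of stationary worst-case generation\\ in Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case generation seeks samples from a distribution that maximizes a risk minus a Wasserstein penalty. Cheng, Xie, Zhu and Zhu lift this problem to transport maps and find an $\eps$-stationary map in $O(\eps^{-2})$ iterations, in any dimension and for any penalty parameter $\gamma$. We determine how far this guarantee can be upgraded to stationarity of the generated distribution in Wasserstein space. For $l_0$-smooth losses on $\R^d$ with range $\Delta$, there is a threshold at accuracy $\eps_*=(1-1/(\gamma l_0))_+\sqrt{\Delta/\gamma}$, sharp up to an absolute constant. Above it, $O(\eps^{-2})$ gradient queries suffice. Below it, the complexity is $(\eps_*/\eps)^{\Theta(d)}$ for each fixed $\gamma l_0>1$, so grid search for the global optimum is optimal up to a constant factor in the exponent. An exponential lower bound persists for a Gaussian reference at inverse-polynomial accuracy. The lower bounds hold for arbitrary randomized samplers, which need not output a coupling, and on instances that satisfy all the hypotheses of the max-min convergence results of Cheng et al.
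\end{abstract}

\section{Introduction}

A stress test of a learned model needs inputs that are harmful and still resemble real data. Wasserstein distributionally robust optimization (DRO) makes this precise by charging an adversary for the cost of transporting the data distribution. When the charge is low, the adversary's problem is nonconcave in the sample locations, and theory settles for first-order stationary points. In Euclidean space this retreat removes the curse of dimensionality. We study whether it does so in Wasserstein space.

\paragraph{The minimax problem and its lift}
Let $\calP_2$ be the distributions on $\R^d$ with finite second moment, and let the reference $P\in\calP_2$ have a density. Cheng, Xie, Zhu and Zhu \cite{CXZZ} consider
\[
\min_{\theta}\max_{Q\in\calP_2}\ \E_{v\sim Q}\,\ell(\theta,v)-\frac1{2\gamma}\W(P,Q)^2 .
\]
Fix the decision model $\theta$ and write $f=\ell(\theta,\cdot)$. The inner objective and its lift to transport maps $T\in L^2(P)$ are
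\[
F(Q)=\E_Q f-\frac{\W(P,Q)^2}{2\gamma},\qquad
L(T)=\E_{x\sim P}\,h(T(x);x),\qquad h(v;x)=f(v)-\frac{\|v-x\|^2}{2\gamma}.
\]
Let $T_Q$ be the optimal map from $P$ to $Q$. By Brenier's theorem \cite{Bre}, it is the unique gradient of a convex function that pushes $P$ to $Q$. We have
\begin{equation}\label{eq:lift}
F(Q)=L(T_Q)\ge L(T)\qquad\text{whenever }T_\#P=Q,
\end{equation}
so $F$ and $L$ have the same supremum \cite{XLCX}. The results of \cite{CXZZ} show that gradient descent ascent (GDA) drives the gradient in $\theta$, and the gradient
\[
\partial_TL(T)(x)=\nabla f(T(x))-\tfrac1\gamma(T(x)-x),
\]
below $\eps$ in $O(\eps^{-2})$ iterations. They require either a Polyak--\L ojasiewicz (PL) condition in $T$ (the ``$T$ fast'' case) or a curvature condition in $\theta$ (the ``$\theta$ fast'' case). The second case allows an arbitrary smooth landscape in $v$.

\paragraph{Two notions of stationarity}
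The gradient in $\theta$ depends on $T$ only through $Q=T_\#P$, so it means the same thing in both formulations. The gradient in $T$ does not. The slope of $F$ at $Q$ in Wasserstein space is
\begin{equation}\label{eq:G}
G(Q):=\|\partial_TL(T_Q)\|_{L^2(P)}
\end{equation}
(Lemma \ref{lem:slope}). It is evaluated at the Brenier map, which need not be the map that generated $Q$. Thus $F$ and $L$ have corresponding maximizers, but $L$ can have many more stationary points. This leaves open whether some better algorithm makes $G$ small at a comparable cost.

\paragraph{Goal and contribution}
We answer this question for the class $\calF$ of $C^2$ functions $f:\R^d\to\R$ with $\|\nabla^2f\|\le l_0$ and $\sup f-\inf f\le\Delta$. Put
\[
l=l_0+\frac1\gamma,\qquad \delta=\Big(1-\frac1{\gamma l_0}\Big)_+,\qquad \eps_*=\delta\sqrt{\Delta/\gamma}.
\]
We count the queries to $(f,\nabla f)$ needed to train a generator and draw one sample.

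\vspace{5pt}
a) A map with $\|\partial_TL\|\le\eps$ always costs $O(l\Delta/\eps^2)$ queries. So does a distribution with $G\le\eps$, provided that $\eps\ge5\eps_*$ (Theorem \ref{thm:upper}). Under the PL condition, the guarantee of \cite{CXZZ} transfers to $G$ at every accuracy.

\vspace{5pt}
b) If $\gamma l_0>1$ and $\eps\le c\eps_*$, then for some $P$ every generator needs $(c\eps_*/\eps)^{d/72}$ queries (Theorem \ref{thm:main}). Hence no subexponential algorithm upgrades the $\theta$ fast guarantees to Wasserstein space below the threshold.

\vspace{5pt}
c) For every $\gamma l_0>1$ and a Gaussian reference of suitable variance, $e^{cd}$ queries are needed at accuracy $\eps_*/\mathrm{poly}(d)$ (Theorem \ref{thm:gauss}).

\vspace{5pt}
To interpret $\eps_*$, note that at the global optimum each of the two terms of $\partial_TL$ has norm at most $\sqrt{2\Delta/\gamma}$. For $\gamma l_0\ge2$, result b) says that no efficient generator can guarantee a slope below a fixed fraction of this bound.

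\subsection{Related works}

\paragraph{Worst-case generation and monotonicity}
Sinha, Namkoong and Duchi \cite{SND} solve the inner problem when it is strongly concave, and prove that global maximization is NP-hard for ReLU networks. Zhu, Zhu and Xie \cite{ZZX} work directly in Wasserstein space, assuming either an approximate inner maximizer or a sufficiently strong penalty. First-order conditions in that space are developed in \cite{AGS,LBD}, and \cite{CZX} identifies the two conditions above at the optimal map.

The closest work is that of Abdollahpoorrostam et al.\ \cite{ASS}. They show by a two-dimensional example that particle ascent can converge to a map that is not cyclically monotone. The observation that the two notions differ is therefore theirs. They propose two remedies, reassignment within a batch and gradients of input-convex networks. We show that no subexponential black-box method, including these two, achieves stationarity and cyclical monotonicity together on the population for all $f\in\calF$.

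\paragraph{Complexity of stationarity}
Smooth Euclidean problems have dimension-free complexity $\Theta(\eps^{-2})$ \cite{CDHS}; see \cite{PL} for a lower bound in the nonconvex-PL minimax case. For relative entropy, Wasserstein stationarity means small Fisher information, and it is attainable in polynomial time without log-concavity \cite{BCE,CW}. Exponential lower bounds are known for constrained nonconvex-nonconcave games \cite{DSZ,BCCH} and for getting near stationary points of nonsmooth functions \cite{KS}. Our instances have a smooth loss and no interaction between the players. Hardness of computing optimal transport between given measures \cite{TSK} does not imply our results, since a generator chooses its own $Q$ and never has to compute $T_Q$.

\paragraph{Techniques}
The Gaussian bound uses the Sudakov--Fernique inequality for non-centered vectors \cite{Vit,Cha}. Lemma \ref{lem:osc} is a Gaussian counterpart, with polynomial dependence on $d$, of an oscillation estimate of Carlier, Delalande and M\'erigot \cite{CDM}. Lemma \ref{lem:eval} uses the idea of learning heavy queries from \cite{IR,BM}, and is related to results on nearly disjoint certificates \cite{KSS}.

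\section{Wasserstein stationarity and upper bounds}\label{sec:upper}

This section fixes the model and gives the positive results. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Proofs are deferred to Appendix \ref{app:proofs}.

\subsection{The stationarity measure}

\begin{lemma}\label{lem:slope}
Let $f$ have an $l_0$-Lipschitz gradient and let $Q\in\calP_2$.

i) $G(Q)=\limsup_{Q'\to Q}\,(F(Q')-F(Q))_+/\W(Q,Q')$.

ii) If $Q=T_\#P$, then $G(Q)^2\le2l\,(\sup L-L(T))$.
\end{lemma}

The pointwise $\mu$-PL condition of \cite{CXZZ} gives $\sup L-L(T)\le\|\partial_TL(T)\|^2/(2\mu)$. Then ii) yields $G(Q)\le\sqrt{l/\mu}\,\|\partial_TL(T)\|$. The $T$ fast result \cite[Theorem 2.4]{CXZZ} therefore already gives Wasserstein stationarity, and the question concerns the $\theta$ fast case.

We prove our lower bounds for a more lenient criterion, which only asks $Q$ to be close to a distribution of small slope:
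\[
\bar G(Q)^2:=\inf_{Q'\in\calP_2}\big\{G(Q')^2+\gamma^{-2}\W(Q,Q')^2\big\}\le G(Q)^2 .
\]

\subsection{Generators and their cost}

\begin{definition}\label{def:gen}
A generator is a randomized algorithm that knows $P,\gamma,l_0,\Delta$ and accesses $f$ through queries $v\mapsto(f(v),\nabla f(v))$. It runs a training stage and then, with fresh randomness, a sampling stage that outputs a point of $\R^d$. Let $Q\in\calP_2$ be the law of this point given the training randomness. The cost is the largest total number of queries in the two stages. We write $q(\eps;P)$ for the least cost of a generator with $\E\,\bar G(Q)^2\le\eps^2$ for every $f\in\calF$.
\end{definition}

Samples from $P$ and all other computation are free.

\begin{theorem}[Upper bounds]\label{thm:upper}
For every $P$, $k\ge1$ and $\eps>0$, each of the following is achieved for all $f\in\calF$ by a deterministic map $T$ that needs no training.

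i) $\|\partial_TL(T)\|_{L^2(P)}\le\sqrt{2l\Delta/k}$, with $k$ queries per sample.

ii) $G(T_\#P)\le4\eps_*+\sqrt{8l\Delta/k}$, with $k$ queries per sample.

iii) $G(T_\#P)\le\eps$, with at most $(1+2l\sqrt{2\gamma\Delta}/\eps)^d$ queries per sample.
\end{theorem}

The maps in i) and ii) are gradient ascent. In ii), when $1<\gamma l_0\le4$, we first lower $\gamma$ to $1/l_0$ to make the problem concave. The map in iii) is grid search.

\section{Lower bound for a general reference}\label{sec:general}

From now on $\gamma l_0>1$. We fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

\subsection{Recast as a problem about a hidden table}

With $g(v)=\|v\|^2/2-\gamma f(v)$, the equation $G(Q)=0$ reads $\nabla g\circ T_Q=\mathrm{Id}$. We design $g$ directly, and then rescale it so that $f\in\calF$. A \emph{table} $\xi$ is a finite list of independent random entries, each taking finitely many values.

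\begin{definition}\label{def:adm}
Let $1\le R\le K$. A family $g=g_\xi\in C^2(\R^d)$ is $(R,K)$-admissible if

a) $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are at most $K$ on $\{\|u\|\le4R\}$;

b) $\ip{\nabla g(u)}{u}\ge\|u\|^2/2$ for $\|u\|\ge R$;

c) near each point $u$, $g$ depends on at most one entry of $\xi$, whose index is determined by $u$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $g$ be $(R,K)$-admissible. Let $X$ be independent of $\xi$, with a density and finite second moment. Let $P$ be the law of $sX$, where $0<s\le c\gamma\eps_*/(KR)$. Then there are functions $\hat g=\hat g_\xi$ satisfying c) and
\begin{equation}\label{eq:ghat}
\hat g(u)=g(u)\ \text{ for }\|u\|\le R,\qquad \|\nabla\hat g(u)\|\ge\|u\|/2\ \text{ for }\|u\|\ge R,
\end{equation}
with the following property. For every $\eps>0$ there are gradients of convex functions $T=T_\xi$, and a randomized algorithm reading at most $q(\eps;P)$ entries of $\xi$, whose output $U$ can be coupled with $X$, given $\xi$, so that
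\begin{equation}\label{eq:tau}
\E\|U-T(X)\|^2+\E\,\res(X)^2\le\tau^2 .
\end{equation}
Here $\res(x):=\|\nabla\hat g(T(x))-x\|$ and $\tau:=\sqrt2\,\gamma\eps/s$, and the expectation includes $\xi$.
\end{lemma}

By c), both lower bounds below remain valid if a query returns all existing derivatives of $f$.

\subsection{Senders and receivers}

A sampler can generate a pair $(x,v)$ in any order, so it is not enough to hide a good destination $v$ from a given $x$. We instead make the correct behavior of a point depend on whether \emph{any} entry of the table refers to it.

Let $d\ge5$, $m=\lfloor(d-1)/2\rfloor$ and $0<\rho\le1$. Write $u=(v,w)\in\R^m\times\R^{d-m}$, and regard $\R^{m+1}$ as a subspace of $\R^{d-m}$. Let $a_1,\dots,a_N$ be a maximal $\rho$-separated subset of the unit sphere of $\R^m$. A cap of chordal radius $\rho$ has no more area than a hemisphere of radius $\rho$, so $N\ge2\rho^{-(m-1)}$. Define
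\[
y_j=(a_j,1),\qquad b_j=\frac8{\rho^2}\Big(a_j,\frac{\rho^2}2-1\Big).
\]
Since $\ip{b_j}{y_{j'}}=4-4\|a_j-a_{j'}\|^2/\rho^2$, we have
\begin{equation}\label{eq:by}
\ip{b_j}{y_j}=4,\qquad \ip{b_j}{y_{j'}}\le0\quad(j\ne j').
\end{equation}
The table has $N$ entries $\xi_i$, uniform on $\{1,\dots,N\}$. We call $j$ \emph{used} if $j=\xi_i$ for some $i$. Set
\[
\chi_i(v)=\phi(4\|v\|)\Big[1-\phi\Big(\frac6\rho\Big\|\frac v{\|v\|}-a_i\Big\|\Big)\Big],\qquad
\Xi(v)=\sum_i\chi_i(v)\,b_{\xi_i},
\]
\begin{equation}\label{eq:g1}
g(v,w)=\tfrac12\|v\|^2+\tfrac12\|w-\Xi(v)\|^2 .
\end{equation}
Let $r=c_1\rho^4$ for a small absolute constant $c_1$. The variable $X$ is uniform on the union of $2N$ disjoint balls of radius $r$: the \emph{senders}, centered at $(a_i,0)$, and the \emph{receivers}, centered at $(0,y_j)$.

\begin{lemma}\label{lem:land1}
The family \eqref{eq:g1} is $(R,K)$-admissible with $R=C\rho^{-2}\ge10$ and $K=C\rho^{-6}$. In addition,

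i) if $\|\nabla g(u)-(a_i,0)\|\le2r$, then $\|u-(a_i,b_{\xi_i})\|\le Cr\rho^{-3}$;

ii) if $\|\nabla g(u)-(0,y_j)\|\le2r$ and $j$ is unused, then $u=\nabla g(u)$.
\end{lemma}

Stationarity thus forces sender $i$ to move to $(a_i,b_{\xi_i})$, and forces every unused receiver to stay in place. A used receiver cannot stay in place, because for $j=\xi_i$ this would violate monotonicity:
\begin{equation}\label{eq:cross}
\big\langle(a_i,0)-(0,y_j),\ (a_i,b_j)-(0,y_j)\big\rangle=1-4+2=-1 .
\end{equation}
With constant probability, a sample from a stationary $Q$ therefore identifies an index that is absent from the table. Doing so reliably requires reading a constant fraction of the table.

\subsection{Query complexity below the threshold}

\begin{theorem}[General reference]\label{thm:main}
There is an absolute constant $c\in(0,1/2]$ such that, for $d\ge5$, $\gamma l_0>1$ and $0<\eps\le c\eps_*$, some compactly supported $P$ with a density satisfies
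\[
q(\eps;P)\ge(c\eps_*/\eps)^{d/72}.
\]
\end{theorem}

Since $l\sqrt{\gamma\Delta}=(1+\gamma l_0)\eps_*/\delta$, combining this with Theorem \ref{thm:upper} gives the following.

\begin{corollary}[Accuracy threshold]
Let $d\ge5$ and $\gamma l_0>1$. If $\eps\ge5\eps_*$, then $\sup_Pq(\eps;P)\le\lceil200\,l\Delta/\eps^2\rceil$. If $\eps\le c^2\eps_*$, then
\[
\log\sup_Pq(\eps;P)=\Theta\big(d\log(\eps_*/\eps)\big),
\]
where the lower constant is absolute and the upper constant depends only on $\gamma l_0$.
\end{corollary}

\section{Lower bound for a Gaussian reference}\label{sec:gauss}

The reference in Section \ref{sec:general} has exponentially many clusters. The image experiments of \cite{CXZZ} take place in the latent space of a variational autoencoder, where a Gaussian is a more natural model. We show that the obstruction persists in that case.

\subsection{The landscape}

Let $d$ be large, $m=\lfloor d/17\rfloor$, $k=d-m\ge16m$ and $M=d^2$. Write $u=(v,w)$ and $x=(z,y)$ in $\R^m\times\R^k$. Let $a(u)\in\{\pm1\}^m$ be the sign pattern of $v$, with $\operatorname{sign}0=1$. The table has an entry $\xi_a$, uniform on $\{\pm1\}^k$, for each $a\in\{\pm1\}^m$. Define
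\[
\sigma(t)=|t|+\frac{(1-M|t|)_+^3}{3M},\qquad S(v)=\frac1m\sum_i\sigma(v_i),\qquad
\chi(v)=M\phi\Big(\frac{S(v)}M\Big)\prod_i\phi\Big(\frac{4|v_i|}M\Big).
\]
Define $B$ on $[0,\infty)$ by $B(0)=0$, $B'(0)=-\frac12$ and $B''(t)=(1+\frac1{16M})\min\{1,(2M+1-t)_+\}$. Set
\begin{equation}\label{eq:g2}
g(v,w)=\tfrac12\|v\|^2-mB(S(v))+\tfrac12\|w-\chi(v)\,\xi_{a(u)}\|^2 .
\end{equation}
For each $a$, this function has a valley that starts in the direction $(a,0)$ and then bends toward the hidden endpoint $M(2a,\xi_a)$.

\begin{lemma}\label{lem:land2}
There is an absolute constant $\eta\in(0,1/100]$ such that the following holds for large $d$. The family \eqref{eq:g2} is $(R,K)$-admissible with $R=d^5$ and $K=d^C$, and $\nabla^2g$ is $K$-Lipschitz on $\{\|u\|\le R\}$. If $x=(z,y)=\nabla g(u)$ has $\|x\|\le3\sqrt d$, then $\|u\|\le CM\sqrt d$. If also $\|z\|_1\ge0.72m$ and $\nabla^2g(u)\succ0$, then $\min_i|v_i|\ge M/4$ and, with $a=a(u)$, at least one of the following holds:

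i) $|\ip y{\xi_a}|\ge\eta m$;

ii) $\|u-M(2a,\xi_a)\|\le4\sqrt d$ and $\ip za\ge m/4$.
\end{lemma}

\subsection{Brenier maps from a Gaussian}

In this subsection $X=(Z,Y)\sim N(0,I_d)$, and $T$ is a square-integrable selection of the subdifferential of a finite convex function on $\R^d$. The first lemma will imply that a nearly stationary Brenier map avoids saddle points, so that Lemma \ref{lem:land2} applies to it.

\begin{lemma}\label{lem:osc}
For $0<r\le1/(2\sqrt d)$ there is a function $\omega$ such that $\|T(x')-T(x)\|\le\omega(x)$ whenever $\|x'-x\|\le r$, and $\E\,\omega(X)\le12\,d^{3/2}r\|T\|_{L^2}$.
\end{lemma}

The second lemma says that a Brenier map cannot choose among the endpoints by looking at $Z$ alone. It will force alternative i) to occur with constant probability.

\begin{lemma}\label{lem:sf}
Let $p_a=(p'_a,p''_a)\in\R^m\times\R^k$ be finitely many points with $\|p''_a-p''_b\|\ge\|p'_a-p'_b\|$ for all $a,b$. For any index $\mathbf a$ that is a measurable function of $X$,
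\[
(\sqrt2-1)\,\E\ip Z{p'_{\mathbf a}}-\E\ip Y{p''_{\mathbf a}}\le2\sqrt d\,\big(\E\|T(X)-p_{\mathbf a}\|^2\big)^{1/2}.
\]
\end{lemma}

\subsection{From sampling to evaluation}

Given $y$, it is exponentially hard to find an entry $\xi_a$ correlated with it. A sampler, however, could pick $a$ first and $y$ afterwards. The next lemma shows that this freedom saves at most a square root when the label $a$ has to be a function of the input.

\begin{lemma}\label{lem:eval}
Suppose a randomized algorithm reads at most $q\ge1$ entries of a table $\xi$ and outputs a pair $(J,\Lambda)$ in a countable set. Suppose $(\xi,J,\Lambda)$ is within total variation distance $\alpha>0$ of $(\xi,J^*,\Lambda^*(J^*,\xi))$, where $J^*$ is independent of $\xi$ and $\Lambda^*$ is a deterministic function. Then some algorithm, given $J^*$, reads at most $q^2/\alpha^2$ entries and outputs $\Lambda^*(J^*,\xi)$ with probability at least $1-10\alpha$.
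\end{lemma}

\begin{theorem}[Gaussian reference]\label{thm:gauss}
There are absolute constants $c,C,d_0$ such that, for $d\ge d_0$, $\gamma l_0>1$, $0<s\le d^{-C}\gamma\eps_*$ and $0<\eps\le d^{-C}s/\gamma$,
\[
q\big(\eps;N(0,s^2I_d)\big)\ge e^{cd}.
\]
\end{theorem}

For example, one may take $P=N(0,I_d)$, $\gamma=1$, $l_0=2$, $\Delta=4d^{2C}$ and $\eps=d^{-C}$. With these parameters an $\eps$-stationary map costs only $\mathrm{poly}(d)$ queries.

\section{Consequences for algorithms in practice}

\paragraph{The $\theta$ fast setting}
For $f\in\calF$, take $\ell(\theta,v)=\frac{l_0}2\|\theta\|^2+f(v)$. This loss is $C^2$ and $l_0$-smooth, with $\partial^2_{\theta\theta}\ell=l_0I$ and $\partial^2_{\theta v}\ell=0$. The two ``good'' sets of maps in \cite{CXZZ} are then all of $L^2(P)$, and the value functions are bounded below by $-\sup f$. All hypotheses of \cite[Corollaries 3.3 and 3.7]{CXZZ} hold. Our lower bounds therefore apply within the scope of those results, for every $\gamma>1/l_0$.

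\paragraph{Particles and neural maps}
Training $n$ particles for $k$ iterations and fitting a network to them gives a generator of cost $O(nk)$. Reassigning particles as in \cite{ASS} needs only the values of $f$ at the particles, so it does not change this order. If the network is the gradient of a convex function, then $T=T_Q$, and the lower bounds apply directly to its population residual $\|\partial_TL(T)\|_{L^2(P)}$.

\paragraph{Iteration counts}
Consider alternating the rearrangement $T\leftarrow T_{T_\#P}$ with a gradient step of size $1/l$. By \eqref{eq:lift}, each round increases $L$ by at least $G^2/(2l)$, so $G\le\eps$ is reached within $\lceil2l\Delta/\eps^2\rceil$ rounds from $T=\mathrm{Id}$. Below the threshold, our results show that this dimension-free iteration count cannot be turned into a subexponential query count. The same iteration is cheap on a training set, where the rearrangement is an assignment problem. Monotonicity and small gradients on the training set thus do not certify stationarity on the population.

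\section{Discussion}

Replacing distributions by transport maps preserves the optimal value, but changes the complexity of stationarity from exponential to dimension-free. The additional stationary points of the lift are what make the $\theta$ fast rates of \cite{CXZZ} attainable by local queries.

Our bounds are black-box bounds. The hard losses encode exponentially large tables, and we make no claim about a particular network architecture. Two quantitative questions remain. We have not determined the constant in the exponent of Theorem \ref{thm:main}, which lies between $1/72$ and $1$. We also do not know whether a Gaussian reference admits $\mathrm{poly}(d)$ queries when $\eps/\eps_*$ is a small constant.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
Let $D=\partial_TL(T_Q)$. Since $h(\cdot;x)$ is $l$-smooth,
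\begin{equation}\label{eq:ascent}
L(T_Q+tD)\ge F(Q)+t(1-lt/2)\,G(Q)^2 .
\end{equation}
Taking $t=1/l$ and using \eqref{eq:lift} proves ii).

For i), the law $Q_t=(T_Q+tD)_\#P$ satisfies $\W(Q,Q_t)\le tG(Q)$ and $F(Q_t)\ge L(T_Q+tD)$. By \eqref{eq:ascent}, the limit superior is at least $G(Q)$. Conversely, let $x\sim P$, and couple $V\sim Q$ optimally with $T_{Q'}(x)$. Then
\[
F(Q)\ge\E\,h(V;x)\ge F(Q')-G(Q')\W(Q,Q')-\tfrac l2\W(Q,Q')^2 .
\]
As $Q'\to Q$, we have $T_{Q'}\to T_Q$ in probability by stability of optimal maps \cite[Corollary 5.23]{Vil}. The second moments also converge, so the convergence holds in $L^2(P)$. Thus $G(Q')\to G(Q)$, which gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Any $v$ with $h(v;x)\ge h(x;x)$ satisfies $\|v-x\|^2\le2\gamma\Delta$. This applies to maximizers of $h(\cdot;x)$ and to ascent iterates started at $x$.

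i) Run gradient ascent on $h(\cdot;x)$ from $x$ with step $1/l$. Each step gains at least $\|\nabla h\|^2/(2l)$, and the total gain is at most $\Delta$. Let $T(x)$ be the iterate with the smallest gradient among the first $k$.

ii) If $\gamma l_0>4$, use the map in i) and put $Q=T_\#P$. Then
\[
G(Q)\le\|\nabla f\|_{L^2(Q)}+\W(P,Q)/\gamma\le\sqrt{2l\Delta/k}+2\sqrt{2\Delta/\gamma},
\]
and $2\sqrt2\le4\delta$ because $\delta>3/4$.

If $\gamma l_0\le4$, let $\gamma'=\min\{\gamma,1/l_0\}$, and define $h',G'$ with $\gamma'$ in place of $\gamma$. The function $h'(\cdot;x)$ is concave and $(2/\gamma')$-smooth. Let $v^*$ be a maximizer, and let $T(x)$ be the result of $k$ ascent steps of size $\gamma'/2$. The standard rate for concave functions bounds the optimality gap by $\|v^*-x\|^2/(\gamma'k)\le2\Delta/k$. By Lemma \ref{lem:slope} ii), $G'(Q)^2\le8\Delta/(\gamma'k)\le8l\Delta/k$. The map $T_Q$ does not depend on the penalty, so
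\[
G(Q)-G'(Q)\le\Big(\frac1{\gamma'}-\frac1\gamma\Big)\W(P,Q)\le\Big(\frac1{\gamma'}-\frac1\gamma\Big)\sqrt{2\gamma'\Delta}=\sqrt{2\gamma l_0}\,\eps_*\le4\eps_* .
\]

iii) The ball of radius $\sqrt{2\gamma\Delta}$ about $x$ has an $(\eps/l)$-net of the stated size. Let $T(x)$ maximize $h(\cdot;x)$ on this net. The gradient vanishes at a global maximizer, so the optimality gap is at most $\eps^2/(2l)$. Now apply Lemma \ref{lem:slope} ii).
\end{proof}

\subsection{Proofs in Section \ref{sec:general}}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Let $\tilde g(u)=[1-\phi(\|u\|/R-2)]\,g(u)$. It equals $g$ for $\|u\|\le3R$ and vanishes for $\|u\|\ge4R$. Its value, gradient and Hessian are bounded by $C_1K$ for an absolute constant $C_1\ge1$. Put $\lambda=C_1K/\delta\ge1$.

Choose $\vartheta\in C^2([0,\infty))$ with $\vartheta=0$ on $[0,1]$, $0\le\vartheta''\le2$, and $\vartheta'(t)=t$ for $t\ge3$. Let $\Theta(u)=R^2\vartheta(\|u\|/R)$. Then $0\preceq\nabla^2\Theta\preceq2I$. Since $|t-\vartheta'(t)|\le t$, the function $\|u\|^2/2-\Theta(u)$ has range at most $9R^2/2$. Define
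\[
\hat g=\tilde g+\lambda\Theta,\qquad
f(v)=\frac{s^2\lambda^2}\gamma\Big(\frac{\|u\|^2}2-\Theta(u)-\frac{\tilde g(u)}\lambda\Big),\quad u=\frac v{s\lambda}.
\]
We have $\gamma\|\nabla^2f\|\le1+\delta\le\gamma l_0$. The range of $f$ is at most $7s^2\lambda^2R^2/\gamma$, which is at most $\Delta$ when $s\le\gamma\eps_*/(\sqrt7C_1KR)$. Hence $f\in\calF$, and a query to $f$ can be answered by reading one entry of $\xi$.

Clearly $\hat g=g$ for $\|u\|\le R$. For $R\le\|u\|\le3R$, the gradient bound in \eqref{eq:ghat} follows from b) and $\ip{\nabla\Theta(u)}u\ge0$. For $\|u\|\ge3R$, we have $\|\nabla\hat g(u)\|\ge\lambda(\|u\|-1)\ge\|u\|/2$.

Take a generator of cost $q(\eps;P)$. By averaging, fix its training randomness so that its output laws $Q_\xi$ satisfy $\E_\xi\bar G(Q_\xi)^2\le\eps^2$. Choose $Q'_\xi$ with
\[
\E_\xi\big[G(Q'_\xi)^2+\gamma^{-2}\W(Q_\xi,Q'_\xi)^2\big]\le2\eps^2 .
\]
Let $T(x)=T_{Q'_\xi}(sx)/(s\lambda)$, and let $U$ be the generator's output divided by $s\lambda$. Given $\xi$, couple $U$ optimally with $T(X)$. Since $v-\gamma\nabla f(v)=s\nabla\hat g(u)$,
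\[
G(Q'_\xi)^2=\frac{s^2}{\gamma^2}\E[\res(X)^2\mid\xi],\qquad
\W(Q_\xi,Q'_\xi)^2=s^2\lambda^2\,\E[\|U-T(X)\|^2\mid\xi].
\]
As $\lambda\ge1$, this proves \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:land1}]
The $\chi_i$ have disjoint closed supports, which gives c). Their angular factors are constant along rays, so $0\le\ip{\nabla\chi_i(v)}v\le C$. As $\|b_j\|\le12\rho^{-2}$,
\[
\|\Xi\|+\|D\Xi(v)v\|\le C\rho^{-2},\qquad\|D\Xi\|\le C\rho^{-3},\qquad\|D^2\Xi\|\le C\rho^{-4}.
\]
Therefore
\[
\ip{\nabla g(u)}u=\|v\|^2+\ip{w-\Xi(v)}{w-D\Xi(v)v}\ge\|u\|^2-C\rho^{-2}\|u\|-C\rho^{-4}.
\]
This gives b) with $R=C\rho^{-2}$, and then a) holds with $K=C\rho^{-6}$. The equation $\nabla g(v,w)=(z,y)$ reads
\[
w=y+\Xi(v),\qquad v=z+\sum_i\ip{b_{\xi_i}}y\nabla\chi_i(v).
\]

i) Here $\|y\|\le2r$, so $\|v-a_i\|\le Cr\rho^{-3}\le\rho/12$ for small $c_1$. Then $\|v\|\ge1/2$ and $\|v/\|v\|-a_i\|\le\rho/6$. Thus $\chi_i(v)=1$ and $w=y+b_{\xi_i}$.

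ii) By \eqref{eq:by}, $\ip{b_{\xi_i}}y\le24r\rho^{-2}$ for all $i$. Taking the inner product of the second equation with $v$ gives $\|v\|^2\le2r\|v\|+Cr\rho^{-2}$. For small $c_1$ this forces $\|v\|<1/4$, where $\Xi$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:embed} with the largest permitted $s$, so that $\tau=C\rho^{-8}\eps/\eps_*$. Let $\calE$ be the event that $\|U-T(X)\|\le r$ and $\res(X)\le r$. Then $p:=\Pr(\calE^c)\le\tau^2/r^2$. If $x$ lies in one of the $2N$ balls and $\res(x)\le r$, then $\|\nabla\hat g(T(x))\|<R/2$. By \eqref{eq:ghat}, $\hat g=g$ near $T(x)$, so Lemma \ref{lem:land1} applies there. Say that $U$ \emph{names} $j$ if $\|U-(0,y_j)\|\le3r$. At most one index is named.

\vspace{2pt}
$\bullet$ Some index is often named. With probability $\frac12(1-1/N)^N\ge1/8$, $X$ lies in an unused receiver $j$. If $\calE$ also holds, $U$ names $j$ by Lemma \ref{lem:land1} ii). So $U$ names some index with probability at least $1/8-p$.

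\vspace{2pt}
$\bullet$ A used index is rarely named. Given $\xi$, call a sender \emph{bad} if $\res>r$ almost everywhere on it. Suppose that $\calE$ holds and $U$ names $j=\xi_i$. Then $T(X)$ is within $4r$ of $(0,y_j)$, where $\nabla\hat g$ is the identity. So $X$ is within $5r$ of $(0,y_j)$ and lies in receiver $j$. If sender $i$ were not bad, Lemma \ref{lem:land1} i) and \eqref{eq:cross} would give, for a set of $x'$ of positive measure,
\[
\ip{x'-X}{T(x')-T(X)}\le-1+Cr\rho^{-3}<0 .
\]
This contradicts the monotonicity of $T$. Hence $X$ lies in receiver $\xi_i$ for some bad sender $i$. These receivers have no more mass than the bad senders, whose expected mass is at most $p$. So $U$ names a used index with probability at most $2p$.

\vspace{2pt}
$\bullet$ Conclusion. Suppose $q(\eps;P)\le N/2$. Given the algorithm's coins and the entries it has read, at least $N/2$ entries are still independent and uniform. A named index is then used with conditional probability at least $1-e^{-1/2}>1/3$. Thus $2p\ge(1/8-p)/3$, so $p\ge1/56$ and $\tau>r/8$. This says $\eps/\eps_*>c\rho^{12}$ for an absolute constant $c$, which we may take to be at most $1/2$.

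Now choose $\rho=(\eps/(c\eps_*))^{1/12}\le1$. The last inequality fails, so $q(\eps;P)>N/2\ge\rho^{-(m-1)}$. Finally, $m-1\ge d/6$ for $d\ge5$.
\end{proof}

\subsection{Proofs in Section \ref{sec:gauss}}

\begin{proof}[Proof of Lemma \ref{lem:land2}]
We write $\sigma'(v)$ for the vector with entries $\sigma'(v_i)$. The definitions give
\begin{equation}\label{eq:sigma}
\sigma''(t)=2M(1-M|t|)_+,\qquad1-|\sigma'(t)|=\big(\sigma''(t)/2M\big)^2 .
\end{equation}
The function $B'$ is nondecreasing and satisfies
\begin{equation}\label{eq:B}
B'(t)\ge t-\tfrac12\ \ (t\le2M),\qquad|B'(t)-2M|\le1\ \ (t\ge2M),\qquad t-B'(t)\ge\tfrac14\ \ (t\ge0).
\end{equation}
Also $0\le\chi\le M$, $|\partial_i\chi|\le C$ and $|\ip{\nabla\chi(v)}v|\le CmM$.

\vspace{2pt}
$\bullet$ Admissibility. The function $\chi$ vanishes near the coordinate hyperplanes, so $g$ is $C^2$ and satisfies c). For large $d$,
\[
\ip{\nabla g(u)}u=\|v\|^2-B'(S)\ip{\sigma'(v)}v+\big\langle w-\chi\xi_a,\,w-\ip{\nabla\chi}v\xi_a\big\rangle\ge\|u\|^2-d^4\|u\|-d^8 ,
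\]
which gives b) with $R=d^5$. The functions $\sigma'',B'',\phi''$ are Lipschitz with constants polynomial in $d$. By the product and chain rules, $g$, its first two derivatives and the Lipschitz constant of $\nabla^2g$ are bounded by some $K=d^C\ge R$ on $\{\|u\|\le4R\}$.

\vspace{2pt}
$\bullet$ Reduction to $v$. With $\beta=\ip y{\xi_a}$, the equation $\nabla g(u)=x$ reads
\begin{equation}\label{eq:crit}
w=y+\chi(v)\xi_a,\qquad v=z+B'(S)\sigma'(v)+\beta\nabla\chi(v).
\end{equation}
Since $|\beta|\le3d$, we get $\|u\|\le CM\sqrt d$.

If $S<M$ or some $|v_i|<M/4$, then $\chi$ vanishes near $v$, and we set $\iota=0$. Otherwise \eqref{eq:crit} gives $|v_i|\ge B'(M)-Cd>M/2$ for all $i$. In that case $\chi=M\phi(S/M)$ near $v$, and we set $\iota=1$. If $\iota=1$ and $|\beta|\ge\eta m$, the conclusion holds with alternative i). Assume from now on that $\iota|\beta|<\eta m$, and put
\[
A(t)=B(t)+\iota\,\frac\beta m\,M\phi(t/M).
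\]
Then $v=z+A'(S)\sigma'(v)$. The $ww$ block of $\nabla^2g(u)$ is the identity, and its Schur complement is
\begin{equation}\label{eq:schur}
I-A'(S)\operatorname{diag}(\sigma''(v_i))-\frac{A''(S)}m\,\sigma'(v)\sigma'(v)^\top\succ0 .
\end{equation}
Choose $\eta\le1/100$ with $\eta\max\{\|\phi'\|_\infty,\|\phi''\|_\infty\}\le1/32$. Then $|A'-B'|\le1/32$, and $A'=B'$ outside $(M,2M)$. Moreover $A''\ge1+1/(32M)$ on $[0,2M]$, and $A''\ge0$ everywhere.

\vspace{2pt}
$\bullet$ The start of the valley is excluded. We claim that $A'(S)>1/10$. This is clear if $S\ge M$. If $S<M$, then $S\le A'(S)+1/2$ by \eqref{eq:B}, so
\[
0.72\le\|z\|_1/m\le S+|A'(S)|\le\tfrac12+A'(S)+|A'(S)| ,
\]
and the claim follows.

\vspace{2pt}
$\bullet$ The middle of the valley is excluded. The diagonal entries of \eqref{eq:schur} now give $\sigma''(v_i)<10$. By \eqref{eq:sigma}, $\sigma'(v_i)^2\ge1-50/M^2$. Testing \eqref{eq:schur} on the vector $\sigma'(v)$ gives
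\[
A''(S)<(1-50/M^2)^{-1}<1+1/(32M),
\]
so $S>2M$.

\vspace{2pt}
$\bullet$ The endpoint. We now have $A'(S)=B'(S)\in[2M-1,2M+1]$, and hence $|v_i|>M$ for all $i$. Therefore $\sigma'(v)=a$, $\chi(v)=M$, $v=z+B'(S)a$ and $w=y+M\xi_a$. This gives the distance bound in ii). Finally $\ip za=m(S-B'(S))\ge m/4$ by \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
Let $\psi$ be the convex function, let $t=2r\sqrt d\le1$, and put
\[
\Sigma(x)=\sum_{i=1}^d\big[T_i(x+te_i)-T_i(x-te_i)\big].
\]
The function $D(b)=\psi(x+b)-\psi(x)-\ip{T(x)}b$ is convex and nonnegative. The ball $\|b\|\le2r$ lies in the convex hull of the points $\pm te_i$. On this ball, therefore,
\[
D\le\sum_i[D(te_i)+D(-te_i)]\le t\,\Sigma(x).
\]
For $\|b\|\le r$, the vector $T(x+b)-T(x)$ is a subgradient of $D$ at $b$. Moving a distance $r$ in its direction shows that its norm is at most $t\Sigma(x)/r=2\sqrt d\,\Sigma(x)=:\omega(x)$. By a Gaussian change of variables and Cauchy--Schwarz,
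\[
\E[T_i(X+te_i)-T_i(X-te_i)]=\E\big[T_i(X)\,2e^{-t^2/2}\sinh(tX_i)\big]\le2\sqrt{\sinh t^2}\,\|T_i\|_{L^2}\le3t\|T_i\|_{L^2}.
\]
Summing over $i$ gives $\E\,\Sigma(X)\le3t\sqrt d\,\|T\|_{L^2}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sf}]
For $\nu\in\calP_2$, let $\Gamma(\nu)$ be the maximum of $\E\ip XV$ over couplings with $V\sim\nu$. This functional is $\sqrt d$-Lipschitz in $\W$. At the law of $T(X)$ it equals $\E\ip X{T(X)}$, because $T$ is an optimal map. For the law $\nu$ of $p_{\mathbf a}$ we thus have
\[
\Gamma(\nu)\le\E\ip X{p_{\mathbf a}}+2\sqrt d\,\big(\E\|T(X)-p_{\mathbf a}\|^2\big)^{1/2}.
\]
By Kantorovich duality,
\[
\Gamma(\nu)=\inf_{(c_a)}\Big\{\E\max_a\big(\ip X{p_a}-c_a\big)+\E\,c_{\mathbf a}\Big\}.
\]
We use the following form of the Sudakov--Fernique inequality \cite{Vit,Cha}. If finite Gaussian vectors $(H_a)$ and $(H'_a)$ have equal means and $\E(H_a-H_b)^2\ge\E(H'_a-H'_b)^2$ for all $a,b$, then $\E\max_aH_a\ge\E\max_aH'_a$. Since $\|p_a-p_b\|^2\ge2\|p'_a-p'_b\|^2$, it gives
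\[
\E\max_a\big(\ip X{p_a}-c_a\big)\ge\E\max_a\big(\sqrt2\ip Z{p'_a}-c_a\big)\ge\sqrt2\,\E\ip Z{p'_{\mathbf a}}-\E\,c_{\mathbf a}.
\]
So $\Gamma(\nu)\ge\sqrt2\,\E\ip Z{p'_{\mathbf a}}$. Comparing the two bounds on $\Gamma(\nu)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
A \emph{run} $\varrho$ of the sampler consists of the entries it reads, their values, and its output. Write $\Lambda(\varrho)$ for its label. For a table $\zeta$, let $\varrho\zeta$ be $\zeta$ overwritten with the values in $\varrho$.

\vspace{2pt}
$\bullet$ The evaluator. First give the evaluator the sampler's own output $J$. Call an entry \emph{heavy} if the evaluator has not read it and, conditionally on $J$ and the values read so far, the sampler has read it with probability at least $\alpha/q$. The evaluator reads the first heavy entry until none remains. It also stops if the conditioning event has probability zero. Let $\calV$ be its final view, consisting of $J$ and the values read. It then draws a run $\varrho'$ from the conditional law of $\varrho$ given $\calV$, which needs no further reads, and outputs $\Lambda(\varrho')$.

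Each read hits an entry of $\varrho$ with conditional probability at least $\alpha/q$, and there are at most $q$ hits. So the expected number of reads is at most $q^2/\alpha$.

\vspace{2pt}
$\bullet$ Two facts. Given $\calV$, let $\varrho,\varrho',\zeta$ be independent, where $\zeta$ agrees with $\calV$ and has fresh entries elsewhere. Conditionally on $\calV$ and $\varrho$, the entries of $\xi$ that occur in neither still have their original product law. Hence
\begin{equation}\label{eq:fact1}
(\calV,\varrho,\varrho\zeta)\ \text{ has the same law as }\ (\calV,\varrho,\xi).
\end{equation}
If the evaluator is given $J^*$ instead of $J$, then $(\calV,\xi)$ and $(\calV,\zeta)$ have the same law, because $J^*$ is independent of $\xi$. Replacing $J^*$ by $J$ moves each of these two laws by at most $\alpha$. Together with \eqref{eq:fact1}, this shows that
\begin{equation}\label{eq:fact2}
(\calV,\varrho'\zeta)\ \text{ is within total variation }2\alpha\text{ of }\ (\calV,\zeta).
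\end{equation}

\vspace{2pt}
$\bullet$ Two runs have the same label. The hypothesis gives $\Pr[\Lambda\ne\Lambda^*(J,\xi)]\le\alpha$. By \eqref{eq:fact1} and \eqref{eq:fact2},
\[
\Pr\big[\Lambda(\varrho)\ne\Lambda^*(J,\varrho\varrho'\zeta)\big]\le3\alpha,
\]
and the same holds with $\varrho$ and $\varrho'$ exchanged. We have $\varrho\varrho'\zeta=\varrho'\varrho\zeta$ unless the two runs share an entry outside $\calV$. As no heavy entry remains, this has probability at most $q\cdot\alpha/q=\alpha$. So $\Pr[\Lambda(\varrho)\ne\Lambda(\varrho')]\le7\alpha$, and the evaluator outputs $\Lambda^*(J,\xi)$ except with probability $8\alpha$.

Aborting beyond $q^2/\alpha^2$ reads adds at most $\alpha$ to the error, by Markov's inequality. Replacing $J$ by $J^*$ adds at most $\alpha$ more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take $R=d^5\le K$ from Lemma \ref{lem:land2}, and let $r=K^{-5}$. If the constant $C$ of the theorem is large, Lemma \ref{lem:embed} applies with $X=(Z,Y)\sim N(0,I_d)$ and gives $\tau\le r^2$. Since $X$ has full support, the convex potential of $T$ is finite on $\R^d$, and we define $T$ everywhere as a measurable selection of subgradients. Below, $o(1)$ refers to $d\to\infty$, uniformly in the other parameters. By \eqref{eq:ghat},
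\begin{equation}\label{eq:Tbound}
\|T(x)\|\le R+2\|x\|+2\,\res(x),
\end{equation}
so $\E\|T(X)\|^2\le4K^2$. The function $\omega$ of Lemma \ref{lem:osc} therefore has $\E\,\omega(X)\le24d^{3/2}Kr$.

Let $\overline{\res}(x)$ be the average of $\res$ over the ball of radius $r$ about $x$. A change of variables and Cauchy--Schwarz give $\E\,\res(X+b)\le\tau e^{\|b\|^2/2}$, so $\E\,\overline{\res}(X)\le2\tau$. Call $\xi$ \emph{separated} if $\|\xi_a-\xi_b\|^2\ge k$ for all $a\ne b$. By Hoeffding's inequality, this fails with probability at most $4^me^{-k/8}\le(4/e^2)^m$.

Partition $\R^d$ into cubes of side $r/d$. Let $\calE$ be the event that $\xi$ is separated, that $X$ is at distance more than $r/d^3$ from the boundary of its cube, and that
\[
\|X\|\le2\sqrt d,\quad\|Z\|_1\ge0.75m,\quad\omega(X)\le d^2Kr,\quad\max\{\res(X),\overline{\res}(X),\|U-T(X)\|\}\le d\tau .
\]
The condition on the cube fails with probability $O(1/d)$, and $\E|Z_1|=\sqrt{2/\pi}>0.75$. With Markov's inequality, we get $\Pr(\calE)=1-o(1)$.

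Whenever $\|X\|\le2\sqrt d$ and $\res(X)\le1$, \eqref{eq:ghat} and Lemma \ref{lem:land2} give
\begin{equation}\label{eq:Tsmall}
\|T(X)\|\le CM\sqrt d<R-1 .
\end{equation}
In particular, on $\calE$ we have $\hat g=g$ on the unit ball about $T(X)$.

\vspace{2pt}
$\bullet$ The map avoids saddles. We claim that $H=\nabla^2g(T(X))\succ0$ on $\calE$. Suppose instead that $Hn=\mu n$ with $\|n\|=1$ and $\mu\le0$. Let $t=r/(2d)$. If $x'$ is uniform on the ball of radius $r-t$ about $X$, then $x'$ and $x''=x'+tn$ both have densities at most twice the uniform density on the ball of radius $r$. Some choice of $x'$ therefore has $\res(x')+\res(x'')\le4\,\overline{\res}(X)$.

The points $T(x')$ and $T(x'')$ are within $\omega(X)\le1$ of $T(X)$, and $\nabla^2g$ is $K$-Lipschitz there. Hence
\[
t=\ip n{x''-x'}\le\mu\ip n{T(x'')-T(x')}+2K\omega(X)^2+4\,\overline{\res}(X).
\]
The first term on the right is nonpositive by monotonicity of $T$. This leaves $r/(2d)\le(2K^3d^4+4d)r^2$, which is false because $r=K^{-5}$ and $K\ge d^5$. So on $\calE$ all hypotheses of Lemma \ref{lem:land2} hold at $u=T(X)$.

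\vspace{2pt}
$\bullet$ The map finds correlated entries. Let $\mathbf a=a(T(X))$ and $p_a=(2a,\xi_a)$. Let $\calE_1\subset\calE$ be the part of $\calE$ where $|\ip Y{\xi_{\mathbf a}}|\ge\eta m/2$, and put $\pi=\Pr(\calE_1)$. We show that $\pi\ge c_0$ for an absolute constant $c_0>0$.

On $\calE\setminus\calE_1$, alternative i) of Lemma \ref{lem:land2} fails, since $\nabla g(T(X))$ is within $d\tau$ of $X$. So ii) holds. It gives $\|T(X)/M-p_{\mathbf a}\|\le1$ and
\[
D:=2(\sqrt2-1)\ip Z{\mathbf a}-\ip Y{\xi_{\mathbf a}}\ge m/6 .
\]
Elsewhere, \eqref{eq:Tsmall} gives $\|T(X)/M-p_{\mathbf a}\|\le C\sqrt d$, except on an event of probability at most $e^{-d/2}+\tau^2$. By \eqref{eq:Tbound}, that event contributes $o(1)$ to the second moment. Thus
\[
\E\|T(X)/M-p_{\mathbf a}\|^2\le Cd\,(\pi+o(1)).
\]
For a separated table, $\|\xi_a-\xi_b\|^2\ge16m\ge\|2a-2b\|^2$ when $a\ne b$, so Lemma \ref{lem:sf} applies to $T/M$. We average it over separated tables. Outside $\calE\setminus\calE_1$ we use $|D|\le\sqrt d\,\|X\|$ and Cauchy--Schwarz. This yields
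\[
(1-\pi-o(1))\frac m6-d\sqrt{\pi+o(1)}\le\E\big[D\,\mathbf 1_{\{\xi\text{ separated}\}}\big]\le Cd\sqrt{\pi+o(1)} .
\]
Since $m\ge d/18$ for large $d$, we obtain $\pi\ge c_0$.

\vspace{2pt}
$\bullet$ The sampler yields an evaluator. Write $q=q(\eps;P)$. Let $J$ be the cube containing $\nabla\hat g(U)$, and let $\Lambda=a(U)$. This pair is produced with at most $q+1$ reads. Let $J^*$ be the cube containing $X$, and let $\Lambda^*(j,\xi)=a(T_\xi(x_j))$, where $x_j$ is the center of cube $j$.

On $\calE$, we have $\|\nabla\hat g(U)-X\|\le(K+1)d\tau<r/d^3$, so $J=J^*$. Also $U$ and $T(x_{J^*})$ are within distance $1$ of $T(X)$, whose first $m$ coordinates have absolute value at least $M/4$. Hence $\Lambda=\Lambda^*(J^*,\xi)=\mathbf a$ on $\calE$. For large $d$, Lemma \ref{lem:eval} therefore applies with $\alpha=c_0/20$. We obtain an algorithm that, given $X$, reads at most $(q+1)^2/\alpha^2$ entries and outputs an index $\hat a$ with
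\[
\Pr\big[\|Y\|\le2\sqrt d,\ |\ip Y{\xi_{\hat a}}|\ge\eta m/2\big]\ge c_0/2 .
\]

\vspace{2pt}
$\bullet$ Conclusion. Let this algorithm also read $\xi_{\hat a}$. The table is independent of $X$, so each newly read entry is uniform on $\{\pm1\}^k$ given $X$ and the past. Hoeffding's inequality and a union bound give
\[
\frac{c_0}2\le\Big(\frac{(q+1)^2}{\alpha^2}+1\Big)\cdot2\exp\Big(-\frac{\eta^2m^2}{32d}\Big).
\]
Thus $q\ge e^{cd}$ for large $d$.
\end{proof}

\end{document}
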